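# Approximating Range Consistent Answers to Aggregation Queries: A Dichotomy for Least Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider self-join-free conjunctive queries with COUNT, or with SUM over non-negative numbers, on database instances that may violate primary keys. The least upper bound (lub) of the answers over all repairs is often NP-hard to compute. We determine when it can be approximated within a polylogarithmic factor. A decidable condition divides query bodies into *tame* and *wild* ones. For tame bodies, such an approximation is computable in polynomial time, and for every $\varepsilon>0$ a rewriting in first-order aggregate logic achieves the factor $O(n^{\varepsilon})$. For wild bodies, no polylogarithmic factor is achievable in polynomial time unless P = NP. If a wild body has no numerical variables, then, unconditionally, no rewriting achieves the factor $O(n^{1/100})$.

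## 1 Introduction

A database instance that violates its primary keys falls into *blocks* of facts that share a relation name and a key value. A *repair* keeps one fact from every block, and *consistent query answering* (CQA) [5] asks what holds in all repairs. An aggregation query usually returns different numbers on different repairs. The *range semantics* [6] therefore reports their greatest lower bound (glb) and least upper bound (lub).

We study numerical queries
$$g():=\mathrm{SUM}(r)\leftarrow q,$$
where the *body* $q$ is a self-join-free conjunction of atoms and $r$ is a numerical variable of $q$ or a positive constant. Numerical columns contain non-negative rationals. The query adds up $\theta(r)$ over all embeddings $\theta$ of $q$, so COUNT is the case $r=1$. We call these *SUM-queries*. The query is fixed, and the input has $n$ facts.

> **Problem** LUB-CQA$(g())$.
> **Input:** A database instance $\mathbf{db}$.
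> **Output:** $\mathrm{lub}(\mathbf{db})$, the largest value of $g()$ on a repair of $\mathbf{db}$.

The empty sum is $0$. In [3], a special symbol $\bot$ is returned if some repair has no embedding. That test is the Boolean CQA problem classified in [22], and we leave it aside.

Amezian El Khalfioui and Wijsen studied when the glb [3] and the lub [4] can be computed exactly by a rewriting in the aggregate logic AGGR[FOL]. For many simple queries, however, the lub is NP-hard. A user who needs a guarantee can work with any number that is at least the lub, provided it is not much larger. We call a function $\mathrm{est}$ an *$\alpha(n)$-approximation* if
$$\mathrm{lub}(\mathbf{db})\le \mathrm{est}(\mathbf{db})\le\alpha(n)\cdot\mathrm{lub}(\mathbf{db})\quad\text{for all }\mathbf{db}.$$
Which queries have good approximations, and which have approximate rewritings?

For example, consider COUNT over the following bodies, with primary keys underlined:
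$$\begin{aligned}
q_1&=R(\underline{x},y),\ S(\underline{z},y),\ T(\underline{x,y,z}),\\
q_2&=R(\underline{x},y),\ S(\underline{y,z},w),\ T(\underline{x,w}),\\
q_3&=R(\underline{x},y,y'),\ S(\underline{y},z),\ T(\underline{y'},z).
\end{aligned}$$
The lub is NP-hard for all three. We will see that it can be approximated well for $q_1$, but not for $q_2$ or $q_3$. Our main results follow; *tame* and *wild* are defined in Section 4.

**Theorem 1.1 (Dichotomy Theorem).** *Let $g()$ be a SUM-query with body $q$. It is decidable whether $q$ is tame or wild.*

1. *If $q$ is tame, then for some $c$, an $O(\log^c n)$-approximation is computable in deterministic polynomial time. The algorithm also returns a repair whose value is within that factor of the estimate.*
2. *If $q$ is wild, then no $O(\log^c n)$-approximation is computable in polynomial time, for any $c$, unless P = NP. Nor is a $2^{\log^{1-\varepsilon}n}$-approximation, for any $\varepsilon>0$, unless NP has quasi-polynomial-time algorithms.*

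**Theorem 1.2 (Separation Theorem).** *Let $g()$ be a SUM-query with body $q$.*

1. *If $q$ is tame, then for every $\varepsilon>0$, some numerical term of AGGR[FOL] is an $O(n^{\varepsilon})$-approximation.*
2. *If $q$ is wild and has no numerical variables, then no numerical term of AGGR[FOL] is an $O(n^{1/100})$-approximation.*

One estimate serves all queries. It partitions the embeddings into parts with nearly uniform degrees and adds up the polymatroid bounds of the parts. This is always an upper bound, and the main work is to show that it is nearly attained when the body is tame. The exponent $c$ that we obtain is exponential in the number of variables. Unless P = NP, the factor in Theorem 1.1(1) cannot in general be made constant (Proposition 7.1).

Section 2 reviews related work and Section 3 fixes notation. Section 4 defines tame and wild bodies. Section 5 treats the negative side of both theorems, and Section 6 the positive side. Section 7 concerns constant factors, and Section 8 concludes. The longer proofs are in the appendices.

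## 2 Related Work

Range semantics are due to Arenas, Bertossi, and Chomicki [6]. Fuxman [14] gave rewritings for a class of forest-shaped queries. The paper [3] relates glb rewriting to the attack graphs of [22] and shows that the lub behaves differently. Its sequel [4] rewrites the lub for $\kappa$-acyclic bodies and proves inexpressibility results outside that class. Dixit and Kolaitis [13] prove NP-hardness for a SUM-query with a rewritable body and compute ranges with SAT solvers. All these works concern exact answers.

Less is known about approximation. Kolaitis et al. [21] show that the *minimum* over all repairs under bag semantics is hard to approximate if the attack graph has a strong cycle. Bertossi et al. [9] approximate range answers under a different notion of repair, which changes numerical values. Livshits, Kimelfeld, and Roy [23] classify the problem of deleting the fewest tuples to satisfy a set of functional dependencies. That problem is always 2-approximable, but this gives no guarantee on the number of tuples *kept*. Corollary 6.5 classifies the latter problem. We know of no earlier classification of the approximability of the lub.

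We use several known ideas. The polymatroid bound comes from [16, 1], and partitions into uniform parts from [2, 24]. Our sampling is related to the correlated rounding of [15, 20]. The use of violated dependencies with minimal closure goes back to [17]. The logical lower bound follows the approach of Atserias and Dawar [8], with random constraints built from codes as in [10]. The construction in Section 7 resembles multilayered label cover [11].

## 3 Preliminaries

**Closed and open sets.** Let $V$ be the set of variables of $q$. An atom $F$ has variables $\mathrm{vars}(F)$ and key variables $\mathrm{key}(F)$. In set expressions we write $F$ for $\mathrm{vars}(F)$. The closure of $X\subseteq V$ under the dependencies $\mathrm{key}(F)\to\mathrm{vars}(F)$ is $X^+$, and $F^*:=\mathrm{key}(F)^+$.

A set $A\subseteq V$ *violates* $F$ if $\mathrm{key}(F)\subseteq A$ and $F\not\subseteq A$. It is *closed* if it violates no atom. A set $D$ *breaks* $F$ if $V\setminus D$ violates $F$, and it is *open* if it breaks no atom. Thus $D$ is open if and only if every atom that meets $D$ has a key that meets $D$.

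**Connectivity.** Two variables are adjacent if they occur in a common atom. Paths, connected sets, and components refer to this graph, and connected sets are non-empty. We write $N(D)$ for the set of neighbors of $D$ outside $D$.

**Consistent sets.** A set of embeddings is *consistent* if any two of its members agree on a closed set or, equivalently, disagree on an open set. The *weight* of $\theta$ is $\theta(r)$. The embeddings in a repair form a consistent set. Conversely, since $q$ is self-join-free, the facts used by a consistent set extend to a repair. Hence $\mathrm{lub}(\mathbf{db})$ is the maximum weight of a consistent set of embeddings.

**Aggregate logic.** AGGR[FOL] [3, 19] extends first-order logic with numerical terms that apply an aggregate operator to the multiset of values defined by a formula. Non-numerical constants can only be tested for equality. Our lower bound allows arbitrary operators. Our rewritings use COUNT, SUM, MAX, comparisons, addition, multiplication, and integer roots, all of which the logic can express.

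**Projection games.** A projection game $\mathcal G$ consists of a simple bipartite graph with edge set $\mathcal E$, label sets $\Gamma_1,\Gamma_2$ for its two sides, and a partial map $\pi_e:\Gamma_1\to\Gamma_2$ for each edge $e$. A labeling $f$ satisfies $e=(u_1,u_2)$ if $\pi_e(f(u_1))=f(u_2)$. The value $\mathrm{val}(\mathcal G)$ is the largest fraction of edges that one labeling satisfies. Let $N$ be the size of the game, label sets included. Distinguishing value $1$ from value at most $s$ is

- **(G1)** NP-hard for every constant $s>0$, with total maps and label sets of a size depending only on $s$ [7, 25];
- **(G2)** NP-hard for $s=(\log N)^{-c}$, for every $c$ [12, Corollary 1.4];
- **(G3)** NP-hard under quasi-polynomial-time reductions for $s=2^{-\log^{1-\varepsilon}N}$, for every $\varepsilon>0$ [7, 25].

Forbidding parallel or weighted edges does not affect (G2). One can intersect parallel constraints, group the resulting edges by weight up to a factor of two, and keep the heaviest group. This loses a factor $O(\log N)$ in $s$.

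## 4 Obstructions and Tame Bodies

Throughout, $i\in\{1,2\}$ and $j:=3-i$ whenever two sides are involved.

**Definition 4.1.** Let $M_1,M_2\subseteq V$ be connected. A *guard for $M_i$* is a pair $(U_j,K_i)$ of connected sets such that

- $M_j\subseteq U_j\subseteq K_i$;
- $U_j$ and $K_i\cup M_i$ are open; and
- $K_i$ is not open.

The pair $(M_1,M_2)$ is an *obstruction* if $M_1\cup M_2$ is connected and not open, $M_2$ has a guard, and either $M_2$ is open (*type I*) or $M_1$ has a guard as well (*type II*). A body is *wild* if it has an obstruction, and *tame* otherwise.

Informally, $M_1$ and $M_2$ can hold the answers of two provers, and an atom meeting both can check these answers. The guards prevent a prover from giving many answers to one question. The condition is decidable by enumerating subsets of $V$.

**Example 4.2.** The body $q_2$ has an obstruction of type I: take $M_1=\{w\}$ and $M_2=\{x\}$, with guard $(\{z,w\},\{y,z,w\})$.

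The body $q_3$ has an obstruction of type II: take $M_1=\{y\}$ and $M_2=\{y'\}$, with guards $(\{x,y\},\{x,y,z\})$ and $(\{x,y'\},\{x,y',z\})$.

In $q_1$, the non-open sets are those that contain $y$ but not both $x$ and $z$. A guard for $M_i$ therefore forces $y\notin M_j$. In either type, $M_1\cup M_2$ then misses $y$ or equals $V$, so it is open. Hence $q_1$ is tame. ◁

Tameness cannot be read off the attack graph. Repeating every atom under a fresh relation name removes all attacks, but changes neither the open sets nor the connected sets.

## 5 Wild Bodies

The following lemma is proved in Appendix B.

**Lemma 5.1.** *Let $q$ be wild. From a projection game $\mathcal G$ one can compute in polynomial time an instance $\mathbf{db}_{\mathcal G}$, in which numerical variables take values in $[1,2]$, and a number $\omega>0$ such that:*

1. *if $\mathrm{val}(\mathcal G)=1$, there is a consistent set of $\omega$ embeddings;*
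2. *every consistent set has at most $3\,\mathrm{val}(\mathcal G)^{1/3}\,\omega$ embeddings.*

All weights in $\mathbf{db}_{\mathcal G}$ are within a factor of two of each other, and $\mathbf{db}_{\mathcal G}$ has polynomial size. So Theorem 1.1(2) follows from Lemma 5.1 with (G2) and (G3).

The same reduction gives an unconditional result, proved in Appendix C. It implies Theorem 1.2(2).

**Theorem 5.2.** *Suppose the body of a SUM-query has an obstruction whose sets, guards included, contain no numerical variable. Then no numerical term of AGGR[FOL] is an $O(n^{1/100})$-approximation.*

Some restriction on numerical variables is needed. If all columns are numerical, arbitrary aggregate operators can encode the whole instance as one number and then compute any function of it.

## 6 Tame Bodies

### 6.1 Main Ideas

Consider $q_1$, and suppose that the embeddings are regular: each $x$-value occurs with $\Delta_1$ values of $y$, and each $z$-value with $\Delta_2\ge\Delta_1$ values of $y$. A consistent set contains about a $1/\Delta_2$ fraction of the embeddings at most. Independent random choices in the $R$-blocks and $S$-blocks keep only a $1/(\Delta_1\Delta_2)$ fraction.

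We do better by first keeping each $y$-value with probability $1/\Delta_1$, which thins out both kinds of conflict at once. We then keep each $(z,y)$-pair with probability $\Delta_1/\Delta_2$. An embedding survives with probability $1/\Delta_2$, and its facts then have a bounded expected number of surviving rivals.

The body $R(\underline x,y),S(\underline z,w),T(\underline{x,z})$ offers no such shared variable. None is needed, because the join recombines independent choices for $y$ and $w$. We show that these two mechanisms, shared sampling and recombination along a tree decomposition, suffice for every tame body.

### 6.2 Schedules

A *level function* is a monotone map $h:2^V\to\mathbb N$ with $h(\emptyset)=0$. A *tree decomposition* $\mathcal T$ is a tree of *bags* $B\subseteq V$ such that every atom lies in a bag and the bags containing any given variable form a subtree. For a set function $f$, let
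$$f(\mathcal T):=\sum_{\text{bags }B}f(B)-\sum_{\text{edges }BB'}f(B\cap B').$$

**Definition 6.1.** A *schedule* for $h$ is a tree decomposition $\mathcal T$ together with a sequence $Y_1,\dots,Y_m$ of subsets of $V$, where $m\le h(\mathcal T)$. It *covers* $A\subseteq V$ if there are a bag $B$ and a set $X\subseteq A\cap B$ such that the *witness* $P:=X^+\cap B$ satisfies $P\not\subseteq A$ and
$$|\{k: Y_k\subseteq P,\ Y_k\not\subseteq A\}|\ \ge\ h(P)-h(A\cap P).\tag{1}$$

Each $Y_k$ stands for a step that discards half of the tuples over $Y_k$. The left side of (1) counts the steps that thin out conflicts between embeddings that agree exactly on $A$. The next lemma is the core of the paper and is proved in Appendix D.

**Lemma 6.2 (Scheduling Lemma).** *If $q$ is tame, then every level function $h$ has a schedule that covers all non-closed sets. It can be computed in time polynomial in $h(V)$.*

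### 6.3 The Estimate

Let $E$ be a non-empty set of embeddings, and let $E[X]$ be its projection on $X$. For $X\subseteq X'$, let $\deg_E(X'|X)$ be the largest number of tuples of $E[X']$ that agree on $X$. Call $E$ *$\Lambda$-uniform* if
$$\deg_E(X'|X)\le\Lambda\cdot|E[X']|/|E[X]|\quad\text{for all }X\subseteq X'.$$

Fix an integer $b\ge2$. Consider the linear program that maximizes $\psi(V)$ over monotone submodular functions $\psi$ with $\psi(\emptyset)=0$, subject to
$$\psi(X^+)=\psi(X),\qquad \psi(X')-\psi(X)\le\lceil\log_b\deg_E(X'|X)\rceil\quad(X\subseteq X').$$
If its optimum is $\rho$, the *polymatroid bound* of $E$ is $\beta(E):=b^{\lceil\rho\rceil}$. The base-$b$ entropy function of the uniform distribution on a consistent subset of $E$ is feasible. So consistent subsets of $E$ have at most $\beta(E)$ elements. Appendix E proves a converse.

**Lemma 6.3 (Rounding Lemma).** *For every tame $q$ there is a constant $c$ with the following property. If $E$ is $\Lambda$-uniform and $\Lambda\ge b$, then there is a consistent set of at least $\beta(E)/\Lambda^c$ embeddings, each of whose weights occurs in $E$. It can be computed in time polynomial in the size of the instance and in $\Lambda$.*

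**Lemma 6.4.** *Let $\kappa:=d^{2^{|V|}}$. Every set $T$ of fewer than $b^d$ embeddings can be partitioned into at most $d\kappa$ parts, each of which is $\kappa b^3$-uniform.*

*Proof.* For $\theta\in T$ and $X\subseteq V$, let $p_X(\theta)$ be the integer part of the base-$b$ logarithm of the number of members of $T$ that agree with $\theta$ on $X$. The vector $(p_X(\theta))_X$ divides $T$ into at most $\kappa$ classes. Take as parts all classes $E$ with $|E|\ge|T|/(\kappa b)$. For such a class,
$$\deg_E(X'|X)\le b^{p_X-p_{X'}+1},\qquad |E[X]|\le|T|\,b^{-p_X},\qquad |E[X']|\ge|E|\,b^{-p_{X'}-1}.$$
So $E$ is $\kappa b^3$-uniform. At most $|T|/b$ embeddings remain. Repeat with these; after $d$ rounds none is left. ∎

*Proof of Theorems 1.1(1) and 1.2(1).* Let $J$ be the set of embeddings of positive weight. If $J$ is empty, return $0$. Otherwise let $w$ be the largest weight, so that $w\le\mathrm{lub}(\mathbf{db})$, and choose $b,d$ with $b^d>|J|$.

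For $0\le k<d$, let $J_k$ contain the embeddings with weight in $(wb^{-k-1},wb^{-k}]$. The remaining embeddings have total weight at most $w$. Partition each $J_k$ by Lemma 6.4, and let
$$\mathrm{est}:=w+\sum_{k<d}\ \sum_{E\text{ a part of }J_k}w\,b^{-k}\beta(E).$$
Then $\mathrm{lub}(\mathbf{db})\le\mathrm{est}$. There are at most $d^2\kappa+1$ summands. By Lemma 6.3, each is at most $b(\kappa b^3)^c$ times the weight of a consistent set that we can compute. Hence $\mathrm{est}$ is at most $(db)^{c'}$ times the weight of the best of these sets, where $c'$ depends only on $q$.

For Theorem 1.1(1), take $b=2$ and $d=\lfloor\log_2|J|\rfloor+1=O(\log n)$, and extend the best consistent set to a repair.

For Theorem 1.2(1), let $d$ be a constant and $b:=\lfloor|J|^{1/d}\rfloor+1$. There are then constantly many rounds and parts. Each part is defined by comparing counting terms with constant powers of $b$. Each number $\lceil\log_b\deg_E(X'|X)\rceil$ lies in $\{0,\dots,d\}$ and is determined by such comparisons. So only finitely many linear programs can arise. We solve them in advance and express $\beta(E)$ by a case distinction. Thus $\mathrm{est}$ is a term of AGGR[FOL]. Its factor is $O(n^{c'|q|/d})$, where $|q|$ is the number of atoms, and this is $O(n^\varepsilon)$ for large $d$. ∎

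### 6.4 Free Variables and Functional Dependencies

As in [3], GROUP BY variables can be treated as constants. The results then apply to each group.

For a set $\Delta$ of functional dependencies over attributes $V$, let $q_\Delta$ consist of one full-key atom on $V$ and, for each $X\to X'$ in $\Delta$, an atom with key $X$ and variables $X\cup X'$. Every table over $V$ is exactly the set of embeddings of $q_\Delta$ in the instance formed by its projections. Theorem 1.1 therefore gives the following.

**Corollary 6.5.** *If $q_\Delta$ is tame, then the size of a largest subset of a table that satisfies $\Delta$ can be approximated within a polylogarithmic factor in polynomial time. If $q_\Delta$ is wild, this is impossible unless P = NP.*

## 7 Tame Bodies Lacking a Constant Factor

The proof of the following proposition is in Appendix F.

**Proposition 7.1.** *The body $q_4=R(\underline x,z),S(\underline y,z),T(\underline{x,w},y,z)$ is tame. Unless P = NP, no constant-factor approximation for $\mathrm{SUM}(1)\leftarrow q_4$ is computable in polynomial time.*

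## 8 Summary and Open Questions

For self-join-free SUM-queries over non-negative numbers, and assuming P ≠ NP, the lub has a polylogarithmic approximation in polynomial time exactly when the body has no obstruction. For bodies without numerical variables, the same condition characterizes, unconditionally, the existence of $O(n^\varepsilon)$-approximate rewritings for all $\varepsilon>0$.

It remains open which tame bodies admit a constant factor, and how small the exponent $c$ can be made. Self-joins are open as well, since our reduction needs the relations of different atoms to be filled independently.

## A Helping Lemmas

**Lemma A.1.**

- (a) *Unions and components of open sets are open. An open set that misses $X$ misses $X^+$.*
- (b) *An atom that meets $D$ lies in $D\cup N(D)$. If $D$ breaks it, its key lies in $N(D)$.*
- (c) *If $D$ misses $X$ and meets $X^+$, then $D$ breaks an atom $F$ with $F^*\subseteq X^+$.*
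- (d) *If $P\supseteq N(D)$ is closed, then $D\cup P$ is closed and $D\setminus P$ is open.*
- (e) *If $P$ is closed, then $F^*\setminus P$ lies in one component of $V\setminus P$.*

*Proof.* Items (a) and (b) follow from the definitions. For (c), the set $X^+\setminus D$ is not closed; take an atom that it violates. For (d), an atom with its key in $D\cup P$ either meets $D$ or has its key in $P$, so it lies in $D\cup P$. An atom meeting $D\setminus P$ lies in $D\cup P$ and cannot have its key in $P$. For (e), the key meets at most one component, and the other components are open. ∎

From now on, a body is regarded as a family of pairs $\mathrm{key}(F)\subseteq\mathrm{vars}(F)$. For $L\subseteq V$, the body $q|L$ is obtained by intersecting with $L$ all atoms that meet $L$.

Call $L$ *removable* if $N(L')\subseteq F^*$ whenever a component $L'$ of $L$ breaks $F$. In that case, $q-L$ has variables $V\setminus L$ and the following atoms:

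- the atoms of $q$ that miss $L$;
- for each component $L'$, a full-key atom on $N(L')$;
- for each component $L'$ and each $F$ that it breaks, an atom on $N(L')$ with key $\mathrm{key}(F)$.

**Lemma A.2.** *The closure of $X$ in $q-L$ is $X^+\setminus L$. If $q$ is tame, then so are $q-L$ and $q|L$.*

*Proof.* For $D\subseteq V\setminus L$, let $\hat D$ be $D$ together with all components $L'$ for which $N(L')$ meets $D$. We claim that $D$ is open in $q-L$ if and only if $\hat D$ is open in $q$.

The dependencies of $q-L$ are implied by those of $q$, which gives the "if" direction. Conversely, let $D$ be open and let $F$ meet $\hat D$. If $F$ misses $L$, its key meets $D$. If $F$ meets a component $L'$, then $N(L')$ meets $D$ and $L'\subseteq\hat D$. Either $\mathrm{key}(F)$ meets $L'$, or the new atom with that key shows that $\mathrm{key}(F)$ meets $D$. This proves the claim.

So the closed sets of $q-L$ are the traces of the closed sets of $q$, which gives the first statement. The map $D\mapsto\hat D$ also preserves unions and connectedness, so it maps obstructions to obstructions. Finally, a subset of $L$ is open, or connected, in $q|L$ exactly when it is so in $q$. ∎

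A set $C$ is *critical* if it is connected, removable, and not open. We then write $P(C):=N(C)^+$. This equals $F^*$ for every atom $F$ that $C$ breaks. A *bridge* between $P_1$ and $P_2$ is a path from some $a_1\in P_1\setminus P_2$ to some $a_2\in P_2\setminus P_1$ whose interior misses $P_1\cup P_2$.

**Lemma A.3 (Bridge Lemma).** *Let $C_1,C_2$ be critical and $P_i:=P(C_i)$. Let $\Pi$ be a bridge between $P_1$ and $P_2$ with ends $a_1\in C_2$ and $a_2\in C_1$. Then $q$ is wild if one of the following holds:*

- (i) *$a_1\in(P_1\setminus\{a_1\})^+$;*
- (ii) *some atom $F$ has a key that misses $\Pi$, and $a_1,a_2\in F^*$.*

*Proof.* Let $U_i$ be the component of $V\setminus P_j$ that contains $a_i$. It is open and contains $\Pi\setminus\{a_j\}$. It lies in $C_j$, because $N(C_j)\subseteq P_j$.

Assume (i), and take $M_1:=\{a_1\}$ and $M_2:=U_2$. Their union is connected. It is not open, as it misses $P_1\setminus\{a_1\}$ and meets the closure of that set. An atom $G$ broken by $C_2$ has $a_2\in G^*$, so its key meets the open set $U_2$. Hence $C_2\cup M_2$ is open, and $(U_1,C_2)$ is a guard for $M_2$. This is an obstruction of type I.

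Now assume (ii). By the previous paragraph and symmetry, we can assume $a_i\notin(P_i\setminus\{a_i\})^+$ for both $i$. Thus:

(∗) if $a_i\in G^*\subseteq P_i$, then $a_i\in\mathrm{key}(G)$.

Let $D_i$ be the union of those components of $V\setminus P_i$, other than $U_j$, that contain a neighbor of $a_i$. By Lemma A.1(e), both $P_j\setminus P_i$ and $F^*\setminus P_i$ lie in $U_j$. So $D_i$ misses $P_j$ and $\mathrm{key}(F)$.

Put $M_i:=(\Pi\setminus\{a_j\})\cup D_i$. This set is connected and misses $P_j$, so $M_i\subseteq U_i$. The union $M_1\cup M_2$ is connected, misses $\mathrm{key}(F)$, and meets $F^*$. So it is not open.

It remains to show that $C_i\cup M_i=C_i\cup D_i\cup\{a_i\}$ is open. Let an atom $G$ meet this set.

- If $G$ meets the open set $U_j\cup D_i$, then so does its key.
- If $G$ meets $C_i$ and its key does not, then $G^*=P_i$, and (∗) applies.
- If $G$ contains $a_i$ and misses $U_j\cup D_i$, then $G\subseteq P_i$, and (∗) applies again.

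So $(U_j,C_i)$ is a guard for $M_i$, and we have an obstruction of type II. ∎

## B Proof of Lemma 5.1

Fix an obstruction and its guards. Some atom broken by $M_1\cup M_2$ meets $M_1$. In type I this is because $M_2$ is open, and in type II we can exchange the two sides. In type I, put $U_2:=M_2$ and $K_1:=\emptyset$.

Regard $\Gamma_1$ and $\Gamma_2$ as abelian groups. Let $\Gamma_i':=\Gamma_i$, except that $\Gamma_1':=\{0\}$ in type I. Let $T$ be the set of tuples
$$t=(u_1,\nu_1,\lambda_1,u_2,\nu_2,\lambda_2)$$
such that $e=(u_1,u_2)\in\mathcal E$, $\nu_i\in\Gamma_i$, $\lambda_i\in\Gamma_i'$, and $\pi_e(\nu_1-\lambda_1)=\nu_2-\lambda_2$. We call $\nu_i-\lambda_i$ the *label* that $t$ gives to $u_i$. Let $\omega:=|\mathcal E|\,|\Gamma_1'|\,|\Gamma_2'|$.

The coordinates $u_i$, $\nu_i$, $\lambda_i$ have *supports* $U_i$, $M_i$, $K_i$, respectively. Let $\theta_t(x)$ be a constant that encodes $x$ and those coordinates of $t$ whose support contains $x$. For numerical $x$, use distinct rationals in $[1,2]$. Let $\mathbf{db}_{\mathcal G}:=\bigcup_{t\in T}\theta_t(q)$.

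**The embeddings are exactly the $\theta_t$.** Let $\theta$ be an embedding. On each atom $F$ it agrees with some $\theta_{t_F}$. Since a non-empty support is connected, the tuples $t_F$ of all atoms meeting it agree on its coordinate. Some atom $F_0$ meets both $M_1$ and $M_2$, and hence every non-empty support. So $\theta=\theta_{t_{F_0}}$.

We now identify $t$ with $\theta_t$. Two tuples disagree on the union of the supports of the coordinates in which they differ.

**Proof of (1).** Let $f$ satisfy all edges, and take the $\omega$ tuples with $\nu_i=f(u_i)+\lambda_i$. For two such tuples, side $i$ contributes $\emptyset$, $U_i$, $K_i\cup M_i$, or $U_i\cup K_i\cup M_i$ to the set on which they disagree. All these sets are open.

**Proof of (2).** Let $S\subseteq T$ be consistent and $s:=\mathrm{val}(\mathcal G)$. We can assume $s>0$. Two observations apply to any two tuples of $S$.

- (a) If $K_i\neq\emptyset$ and they agree on $u_i,\nu_i,\lambda_j$, then they agree on $\lambda_i$. Otherwise they would disagree exactly on $K_i$, because $M_j\subseteq U_j\subseteq K_i$.
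- (b) If they disagree only inside $M_1\cup M_2$, then they agree on $\nu_1$. Indeed, they agree on the key of an atom that meets $M_1$.

By (b), $S$ has at most one tuple for each edge and each $\lambda=(\lambda_1,\lambda_2)$.

Let $L_\lambda(u)$ be the set of labels given to $u$ by the tuples of $S$ with this $\lambda$. For each vertex $u$, the average of $|L_\lambda(u)|$ over $\lambda$ is at most $1$. On a side $i$ with $K_i\ne\emptyset$, this follows from (a): for fixed $\lambda_j$, each of the $|\Gamma_i|$ values of $\nu_i$ is used with at most one $\lambda_i$. On side 1 in type I, we have $|L_\lambda(u)|\le1$ by (b), since $U_2=M_2$.

Let $\tau:=s^{-1/3}$. In at most $2\omega/\tau$ pairs $(e,\lambda)$, an end of $e$ has a list longer than $\tau$. Now fix $\lambda$ and label each vertex uniformly at random from its list, if that list is non-empty. An edge that carries a tuple of $S$ with this $\lambda$, and has two lists of length at most $\tau$, is satisfied with probability at least $\tau^{-2}$. So there are at most $\tau^2s|\mathcal E|$ such edges. Altogether,
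$$|S|\le(2/\tau+\tau^2s)\,\omega=3s^{1/3}\omega.\qquad∎$$

## C Proof of Theorem 5.2

Fix a term, and let $k$ be the number of variable bindings in it. Let $p$ be a large prime. We construct two games whose instances the term cannot distinguish.

**The games.** Side 1 has $p^7$ vertices, labeled by polynomials over $\mathbb F_p$ of degree at most $2$. Side 2 has vertex set $\mathbb F_p\times[p^5]$ and labels in $\mathbb F_p$. For each $a\in\mathbb F_p$, each vertex of side 1 gets one uniformly random neighbor in $\{a\}\times[p^5]$. For $\gamma\in\mathbb F_p^{\mathcal E}$, the game $\mathcal G_\gamma$ has $\pi_e(\mu)=\mu(a)+\gamma_e$ on such an edge $e$. Clearly $\mathrm{val}(\mathcal G_0)=1$.

*Small sets are satisfiable.* Expose the edges at $s$ vertices of side 1 one by one, and call an edge a collision if its end on side 2 was hit before. The probability that some $s$ vertices produce $2s$ collisions is at most
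$$p^{7s}(ps)^{2s}(s/p^5)^{2s}=(s^4/p)^s.$$
So for large $p$ we can fix a graph in which this happens for no $s\le16^k$.

Among any such $s$ vertices, fewer than $4s$ edges then share their end on side 2 with another of these edges. So some vertex has at most three such edges. By induction and interpolation, for every $\gamma$, the edges at any $16^k$ vertices of side 1 can be satisfied simultaneously.

*Some $\mathcal G_\gamma$ has small value.* Choose $\gamma$ at random, let $z:=\lceil\sqrt p\rceil$, and fix a labeling of side 2. A vertex of side 1 has a label satisfying $z$ of its edges with probability at most $p^3/z!\le4^{-z}$, independently of the other vertices. The probability that $p^7/z$ vertices have such a label is at most $2^{p^7}4^{-p^7}$. Side 2 has only $p^{p^6}$ labelings. So we can fix $\gamma$ with
$$\mathrm{val}(\mathcal G_\gamma)\le1/z+z/p\le3/\sqrt p.$$

The instances $\mathbf{db}_{\mathcal G_0}$ and $\mathbf{db}_{\mathcal G_\gamma}$ have $O(p^{15})$ facts. By Lemma 5.1, their lubs differ by a factor $\Omega(p^{1/6})$. Since $15/100<1/6$, it suffices to show that the term has the same value on both.

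**The bijective game.** Let $D$ be the set of all possible codes $\theta_t(x)$, with arbitrary coordinates, for variables $x$ in some support. By hypothesis these codes can be non-numerical, and we choose them not to occur in the term.

In each round of the bijective game [18], Duplicator chooses a permutation of $D$, extended by the identity on all other constants. Spoiler then pebbles a constant and its image. Duplicator wins if after $k$ rounds the pebbled pairs, together with the identity outside $D$, form a partial isomorphism.

If she wins, the term has the same value on both instances, by induction on formulas and terms (cf. [19]). Indeed, at a binding of variables $\vec y$, her successive permutations give a bijection between the values of $\vec y$ that preserves both the truth of the formula and the aggregated number.

Call a partial labeling $f$ of $\mathcal G_\gamma$ *$s$-good* if, for every set of at most $s$ vertices of side 1, some extension of $f$ satisfies all edges at these vertices. The empty labeling is $16^k$-good.

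A $4s$-good labeling extends to an $s$-good one on any further vertex $u$. To see this, note that each set of at most $s$ vertices permits an affine subspace of labels for $u$, inside a space of dimension at most $3$. Any four of these subspaces intersect. Hence all of them do, since otherwise at most four successive intersections would lower the dimension to the empty set.

Duplicator maintains a good labeling $f$. A code mentions at most two vertices, and it contains $u_i$ whenever it contains $\nu_i$, because $M_i\subseteq U_i$. For each choice of mentioned vertices, she fixes a good extension $f'$ of $f$ to them. She maps a code by adding $f'(u_i)$ to each $\nu_i$ present. This is a permutation of $D$. After Spoiler's move she adopts the corresponding $f'$. After $k$ rounds, $f$ is still $1$-good.

Consider a fact $\theta_t(F)$ of $\mathbf{db}_{\mathcal G_0}$ whose codes are all pebbled. Extend $f$ so that it satisfies the edge of $t$. Adding $f(u_i)$ to $\nu_i$ turns $t$ into a tuple for $\mathcal G_\gamma$, so the image of the fact is in $\mathbf{db}_{\mathcal G_\gamma}$. Subtraction gives the converse. Equalities are preserved because the shift by $f$ is injective. So Duplicator wins. ∎

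## D Proof of Lemma 6.2

We strengthen the statement. Let an arbitrary set of atoms be declared *settled*. A set of variables is *flat* if it violates no settled atom, and *bad* if it is flat but not closed. Closed sets are flat, and so are intersections of flat sets. Let $\langle X\rangle$ be the least flat superset of $X$.

The *core* $Y$ is the intersection of the sets $A^+$ over all bad $A$. It is $V$ if there is no bad set. If a flat set violates $F$, then $\langle\mathrm{key}(F)\rangle$ is bad, and therefore
$$Y\subseteq F^*.\tag{2}$$

**Claim D.1.** *For tame $q$, every $h$, and every set of settled atoms, there is a schedule that covers all bad sets and whose bags are flat and contain $Y$.*

Lemma 6.2 is the case in which no atom is settled. We use lexicographic induction on $|V|$, then $h(V)$, then the number of unsettled atoms. The recursion branches only when $|V|$ decreases, so it runs in time polynomial in $h(V)$.

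If there is no bad set, take the single bag $V$ and the empty sequence. Assume from now on that there is one. Call $X$ *light* if $h(X)=0$, and *heavy* otherwise.

### D.1 Settling and Sampling

**Case 1: $F^*$ is light for some unsettled $F$.** Settle $F$ and apply induction. No new sets become flat or bad, so the core can only grow. A set that ceases to be bad violates $F$. It is covered by taking a bag containing $F$ and $X=\mathrm{key}(F)$, because the right side of (1) is then $0$.

From now on, $F^*$ is heavy for every unsettled $F$. In particular $h(V)>0$.

**Case 2: no light bad set contains $Y$.** Apply induction to $h':=\max(h-1,0)$. If all bags of the resulting schedule are light for $h$, replace its sequence by the empty one, and we are done.

Otherwise, append $Y$ to the sequence. The tree edges with a heavy intersection form a forest on the heavy bags. So $h(\mathcal T)\ge h'(\mathcal T)+1$, and the length bound holds.

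Let $P=X^+\cap B$ be the witness of a bad set $A$. In passing from $h'$ to $h$, the right side of (1) increases only if $P$ is heavy and $A\cap P$ is light, and then it increases by one. The set $A\cap P$ is flat, and it is not closed because its closure is $X^+$. So it is a light bad set and does not contain $Y$. On the other hand, $Y\subseteq X^+\cap B=P$. Hence the appended set increases the left side of (1).

### D.2 Splitting at a Light Set

In the remaining cases, let $Z$ be a minimal light bad set containing $Y$. For every atom $F$ violated by $Z$, minimality and (2) give
$$Z=\langle\mathrm{key}(F)\cup Y\rangle,\qquad F^*=Z^+.\tag{3}$$
Fix one such atom $F_0$, and let $P_0:=Z^+$. An atom broken by a component of $V\setminus Z$ is violated by $Z$. So by (3), every union of such components is removable and has a flat complement.

**Claim D.2.** *Let $L\ne\emptyset$ be removable, and let $V\setminus L$ be flat and contain $Y$. Then $q-L$ has a schedule whose bags are flat in $q$ and contain $Y$, and which covers every bad set of $q$ that violates an atom missing $L$.*

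*Proof.* Apply induction to $q-L$, with $h$ restricted and with the settled atoms of $q$ that miss $L$. A settled atom whose key misses $L$ misses $L$ altogether. So a subset of $V\setminus L$ is flat in $q-L$ exactly when it is flat in $q$. By Lemma A.2, the bad sets of $q-L$ are bad in $q$, and the core of $q-L$ contains $Y$. If $A$ is as in the claim, then $A\setminus L$ is bad in $q-L$, and its witness is a witness for $A$. ∎

**Case 3: $V\setminus Z$ is disconnected.** Let $L_1$ be one component and $L_2$ the union of the others. Apply Claim D.2 to both. The set $\mathrm{key}(F_0)$ lies in an atom of each $q-L_i$. So by (3), each of the two trees has a bag containing $Z$.

Join these two bags, whose intersection is $Z$, and concatenate the sequences. Every atom misses $L_1$ or $L_2$. We therefore obtain a tree decomposition of $q$, and all bad sets are covered. The length bound holds because $h(Z)=0$.

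### D.3 Conflict Sets

From now on, $K:=V\setminus Z$ is connected. A *conflict set* is a critical set with a flat complement. For a conflict set $C$, the atoms that it breaks are unsettled. So $P(C)$ is heavy, and it contains $Y$ by (2). The set $K$ is a conflict set, with $P(K)=P_0$.

**Claim D.3.** *For every bad $A$ there is a set $Q\subseteq A^+$ with $Q\not\subseteq A$ such that each variable of $Q\setminus A$ lies in a conflict set $C$ that has $P(C)=Q$ and breaks an atom violated by $A$.*

*Proof.* Let $Q$ be minimal among the sets $F^*$ with $F$ violated by $A$. Let $C$ be a component of $V\setminus(A\cap Q)$ that meets $Q$. It is not open, since $(A\cap Q)^+=Q$.

An atom $G$ broken by $C$ has its key in $A\cap Q$. It therefore lies in $Q$, and since it meets $C$, it is violated by $A$. So $G$ is unsettled, and $G^*=Q\supseteq N(C)$ by minimality. ∎

It follows that $Y$ is the intersection of the sets $P(C)$ over all conflict sets.

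Write $C\to C'$ if $C'$ breaks an atom that meets $C$. In that case $C\cup C'$ is connected, and Lemma A.1(b) and (d) give
$$P(C')\subseteq C\cup P(C).\tag{4}$$
Call $C$ *central* if $C=K$ or $C$ meets $\mathrm{key}(F_0)\cup Y$.

**Case 4: some conflict set has no directed path to a central one.** Then there is a strongly connected family $\mathcal F$ of non-central conflict sets that no arrow leaves. Let $L$ be its union. The set $L$ is connected and misses $Y$. It also misses $F_0$, since otherwise there would be an arrow to $K$. So $L\ne V$.

By (4) and strong connectivity, $P(C)\setminus L$ is the same for all $C\in\mathcal F$. It therefore contains $N(L)\cup Y$. An atom broken by $L$ is broken by a member of $\mathcal F$. So $L$ is removable and $V\setminus L$ is flat. Put $W:=\langle N(L)\cup Y\rangle$. Then $W\subseteq P(C)\setminus L$ for all $C\in\mathcal F$.

Take an *outer* schedule for $q-L$ from Claim D.2. One of its bags contains $N(L)$, and hence $W$.

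Take an *inner* schedule by induction for $q|L$, in which the traces of the settled atoms are settled, with level function
$$h_L(X):=h(X\cup W)-h(W).$$
Since $N(L)\subseteq W$, the closure of $X$ in $q|L$ is $(X\cup W)^+\cap L$.

Add $W$ to every inner bag, join one inner bag to the outer bag containing $W$, and concatenate the sequences. This gives a tree decomposition $\mathcal T$ of $q$ with
$$h(\mathcal T)=h(\mathcal T_{\rm outer})+h_L(\mathcal T_{\rm inner}),$$
so the length bound holds. Each new bag $B\cup W$ contains $Y$. It violates no settled atom that misses $L$, because $W$ is flat. It violates none that meets $L$, because $B$ is flat in $q|L$ and $N(L)\subseteq W$.

Let $A$ be bad. If $A$ violates an atom that misses $L$, the outer schedule covers it. Otherwise, all conflict sets provided by Claim D.3 belong to $\mathcal F$. Then $Q\setminus A\subseteq L$, and so $W\subseteq Q\setminus L\subseteq A$.

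Consequently, $A\cap L$ is bad in $q|L$. Let $P$ be its inner witness, given by $B$ and $X$. Then $P\cup W=(X\cup W)^+\cap(B\cup W)$, and
$$h(P\cup W)-h(A\cap(P\cup W))=h_L(P)-h_L(A\cap P).$$
So $P\cup W$ is a witness for $A$.

**Case 5: every conflict set has a directed path to a central one.** We show that $q$ is wild, so that this case does not occur.

If $C$ is not central, then $\mathrm{key}(F_0)$ misses the open set $C\setminus P(C)$, and so $P_0\cap C\subseteq P(C)$. For $C\to C'$, inclusion (4) then gives $P_0\cap P(C')\subseteq P(C)$. Following a shortest path to a central set $C'$, we get $P_0\cap P(C')\subseteq P(C)$ for that set as well.

Since $K$ is central, $Y$ is thus the intersection of the sets $P(C)$ with $C$ central. As $Y\subseteq Z$, no variable of $K$ lies in all of these sets. Yet each of them meets $K$, because it is heavy and $Z$ is light.

We need one more fact. If $C\neq K$ is central and $C'$ is a conflict set with $P(C)\not\subseteq P(C')$, then
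$$(P_0\cap P(C'))\setminus P(C)\subseteq C.\tag{5}$$
If $C$ meets $\mathrm{key}(F_0)$, then $P_0\subseteq C\cup P(C)$, and (5) follows. Otherwise $C$ meets $Y$, and hence $P(C')$. Let $G$ be broken by $C'$. If $\mathrm{key}(G)$ missed $C$, Lemma A.1(c) would give $P(C)\subseteq P(C')$. So $C\to C'$, and (5) follows from (4).

Suppose first that $K$ contains a bridge from $a_1\in P_0$ to $a_2\in P(C)$ for some central $C$. Then $a_1\in C$, by (5) with $C'=K$. Also $Z\subseteq P_0\setminus\{a_1\}$ and $a_1\in Z^+$. So Lemma A.3(i) applies to $K$ and $C$.

Suppose now that there is no such bridge. Then for every central $C$:

(†) a path in $K$ that starts in $P_0\setminus P(C)$ and stops on first entering $P(C)$ ends in $P_0$.

Choose $a\in P_0\cap K$ that lies in $P(C)$ for as many central $C$ as possible. Choose a central $C_2$ with $a\notin P(C_2)$. Follow a path in $K$ from $a$ to its first variable $a_2$ in $P(C_2)$. By (†), $a_2\in P_0$.

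By the choice of $a$, there is a central $C_1$ with $a\in P(C_1)$ and $a_2\notin P(C_1)$. Follow the path backwards from $a_2$ to the first variable $a_1$ in $P(C_1)$. By (†), $a_1\in P_0$.

The part of the path between $a_1$ and $a_2$ is a bridge between $P(C_1)$ and $P(C_2)$. Neither $C_1$ nor $C_2$ is $K$, since both ends lie in $P_0$. So (5) gives $a_1\in C_2$ and $a_2\in C_1$. The bridge lies in $K$ and hence misses $\mathrm{key}(F_0)$, while both of its ends lie in $F_0^*$. Thus Lemma A.3(ii) applies.

This proves Claim D.1, and with it Lemma 6.2. ∎

## E Proof of Lemma 6.3

Logarithms have base 2. Let $\psi$ be an optimal solution of the linear program, multiplied by $\log b$. Put $\ell(X):=\log|E[X]|$ and $\sigma:=2\lceil\log\Lambda\rceil+|V|+3$, and define
$$h(X):=\lceil\ell(X)\rceil-\lceil\psi(X)\rceil+\sigma|X|.$$
For $X\subsetneq X'$, uniformity gives
$$h(X')-h(X)\ge\log\deg_E(X'|X)-\bigl(\psi(X')-\psi(X)\bigr)+\log\Lambda+|V|+1.$$
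Since $\psi(X')-\psi(X)\le\log\deg_E(X'|X)+\log b$, the function $h$ is a level function. If moreover $X'\subseteq X^+$, then $\psi(X')=\psi(X)$, and so
$$\deg_E(X'|X)\cdot2^{-(h(X')-h(X))}\le2^{-|V|-1}.\tag{6}$$

Take a schedule $(\mathcal T,Y_1,\dots,Y_m)$ from Lemma 6.2, with a witness $P_A$ for each non-closed $A$.

**Recombination.** Let $E^*$ be the join of the projections $E[B]$ over all bags. Since every atom lies in a bag, the members of $E^*$ are embeddings. Their weights occur in $E$.

Root the tree, and let $N_B$ be the intersection of $B$ with its parent, or $\emptyset$ at the root. For a set function with $f(\emptyset)=0$, we have $f(\mathcal T)=\sum_B(f(B)-f(N_B))$. The sets $B\setminus N_B$ partition $V$, so at most $|V|$ summands are non-zero.

Let $H$ be the entropy function of the uniform distribution on $E$. Uniformity gives $\ell(X)-\log\Lambda\le H(X)\le\ell(X)$. Drawing each bag conditionally on $N_B$ yields a distribution on $E^*$ with entropy $H(\mathcal T)$. So
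$$\log|E^*|\ge\ell(\mathcal T)-|V|\log\Lambda.$$
Submodularity gives $\psi(\mathcal T)\ge\psi(V)$. Together with $m\le h(\mathcal T)$, we obtain
$$\log|E^*|-m\ \ge\ \psi(V)-|V|(\log\Lambda+\sigma+2).\tag{7}$$

**Sampling.** For each $k$ and each tuple over $Y_k$, toss an independent fair coin. Call $\theta\in E^*$ *selected* if, for every $k$, the $k$-th coin of $\theta[Y_k]$ shows heads. This has probability $2^{-m}$.

For a non-closed $A$, a tuple $\eta\in E[P_A]$ *blocks* $\theta$ if

- it agrees with $\theta$ exactly on $A\cap P_A$; and
- the $k$-th coin of $\eta[Y_k]$ shows heads for every $k$ with $Y_k\subseteq P_A$ and $Y_k\not\subseteq A$.

These coins are different from those of $\theta$. By (1), and by (6) applied to $A\cap P_A\subsetneq P_A$, a selected $\theta$ has at most $2^{|V|}\cdot2^{-|V|-1}=1/2$ blocking pairs $(A,\eta)$ in expectation.

The selected, unblocked embeddings form a consistent set. For if two selected embeddings $\theta,\theta'$ agree exactly on a non-closed set $A$, then $\theta'[P_A]$ lies in $E[P_A]$ and blocks $\theta$.

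The size of this set is at least the number of selected embeddings minus the total number of their blocking pairs. That difference has expectation at least $|E^*|2^{-m-1}$, which by (7) is at least $\beta(E)/\Lambda^c$ for a constant $c$ depending only on $|V|$. The difference is a signed sum of polynomially many products of coins. So the method of conditional expectations finds suitable coins deterministically. ∎

## F Proof of Proposition 7.1

**Tameness.** The non-open sets of $q_4$ are $\{y\}$ and the sets that contain $z$ but not both $x$ and $y$. In a guard $(U_j,K_i)$ we have $K_i\ne\{y\}$, because $U_j$ is open and non-empty. So $K_i$ misses $x$ or $y$. Hence $z\notin U_j$, and so $z\notin M_j$.

In type II, this forces $M_1=M_2=\{y\}$. Then $K_i\cup M_i=K_i$ is not open, a contradiction. In type I, either $z\in M_2$, and then $M_2\supseteq\{x,y,z\}$ makes $M_1\cup M_2$ open, or $M_2=\{y\}$, which is not open. So there is no obstruction.

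**The reduction.** Fix $L$, and let $N_0:=1$. For $k=1,\dots,L$, put $t_k:=LN_{k-1}$ and $s_k:=1/(L^2t_k^3)$, and let $N_k\ge N_{k-1}$ bound the label sets in (G1) for $s_k$. Put $t_{L+1}:=LN_L$.

From one SAT instance, compute games $\mathcal G_1,\dots,\mathcal G_L$. Either all have value $1$, or each $\mathcal G_k$ has value at most $s_k$. Let $\Gamma$ be the product of their label groups on side 1, and $\Delta$ the product of those on side 2.

Let $e=(e_1,\dots,e_L)$ range over tuples with one edge from each game. Write $u(e)$ for the tuple of their ends on side 1, and $v_k(e)$ for the end of $e_k$ on side 2. For all $k$, $e$, $(\lambda,\xi)\in\Gamma\times\Delta$, and $\mu\in\Gamma$, form the tuple
$$\begin{aligned}
w&=e, & y&=(u(e),\ \mu+\lambda,\ \xi),\\
z&=(\lambda,\xi), & x&=\bigl(k,\ v_k(e),\ \pi_{e_k}(\mu_k)+\xi_k,\ \lambda,\ (\xi_l)_{l\ne k}\bigr).
\end{aligned}$$
The atom $T$ contains all variables, so these tuples are exactly the embeddings in the instance formed by their projections. Let $\omega$ be the number of pairs $(e,z)$.

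If all games have value $1$, let $\mu$ be the labels of $u(e)$ in perfect labelings. Then $x$ determines $z$, $y$ determines $z$, and $(x,w)$ determines $y$. This gives a consistent set of size $L\omega$.

Otherwise, let $S$ be consistent and choose $(e,z)$ uniformly at random. Define:

- $\ell$, the number of $\mu$ for which the $y$-value $(u(e),\mu+\lambda,\xi)$ occurs with $z$ in $S$;
- $\ell_k$, the number of labels $\delta$ for which the $x$-value $(k,v_k(e),\delta+\xi_k,\lambda,(\xi_l)_{l\ne k})$ occurs with $z$ in $S$;
- $n_k$, the number of tuples of $S$ with these $k$, $e$, and $z$.

The keys of $R$ and $S$ give $\mathbb E\,\ell_k\le1$ and $\mathbb E\,\ell\le1$. Clearly $n_k\le\ell$, and the key of $T$ gives $n_k\le\ell_k\le N_k$. We distinguish four cases for each $k$.

1. If $\ell\ge t_{k+1}$, then $n_k\le\ell/L$.
2. If $t_k\le\ell<t_{k+1}$, then $n_k\le\ell$. This case holds for at most one $k$.
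3. If $\ell<t_k$ and $\ell_k\ge Lt_k$, then $n_k\le\ell_k/L$.
4. If $\ell<t_k$ and $\ell_k<Lt_k$, then $n_k<t_k$. Fix $z$ and all $e_l$ with $l\neq k$, and label $\mathcal G_k$ at random from the lists counted by $\ell$ and $\ell_k$. This shows that the case occurs with $n_k>0$ with probability at most $Lt_k^2s_k$. So it contributes at most $1/L$ to $\mathbb E\,n_k$.

Each case contributes at most $1$ to $\mathbb E\sum_kn_k$. Hence $|S|\le4\omega$. The gap $L/4$ is an arbitrarily large constant. ∎
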